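# Distributionally Robust Optimization with Contaminated Data on a Known Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-1 distributionally robust optimization (DRO) for convex Lipschitz generalized linear models can be solved to dimension-free error $O(\sqrt\epsilon)$ from $\epsilon$-corrupted data with bounded covariance, provided that the test-time shift may move covariates anywhere in $\mathbb R^d$. We ask what happens when the shift must respect a known support. We show that the guarantee fails. For support vector machines on the cube, every algorithm incurs constant error once $d\gtrsim\epsilon^{-2}$, however small $\epsilon$ is. Neither subgaussian tails nor knowledge of any fixed number of moments restores a dimension-free rate. We then prove that a Poincaré inequality does restore it, for every compact convex support and for arbitrary labels with no rare class. Our main algorithm achieves error $O(\epsilon^{1-\gamma})$ in polynomial time for every fixed $\gamma>0$, and the optimal error $O(\epsilon\log(1/\epsilon))$ in quasi-polynomial time. A simpler algorithm achieves error $\tilde O(\sqrt\epsilon)$ with a sample size nearly linear in $d$.

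## 1 Introduction

Wasserstein DRO selects a model that performs well on every distribution within a given transportation distance of a reference distribution. The covariates often have a known range: pixel intensities lie in a box, proportions lie in a simplex, and sensors saturate. The standard formulation therefore confines the ambiguity set to a convex support $\Xi$, so that the model is not hedged against impossible inputs [MEK18, SKM19].

Li, Diakonikolas, and Diakonikolas [LDD25] studied DRO when the training data are contaminated in the following sense.

**Definition 1.1 (Strong Contamination Model [DKK+16]).** An *$\epsilon$-corrupted* sample of size $N$ from $\mathbb P_0$ is produced by drawing $N$ independent points from $\mathbb P_0$ and letting an adversary, who sees all of them, overwrite at most $\epsilon N$.

For convex $\zeta$-Lipschitz losses and covariance at most $\sigma^2I$, they obtain error $O(\zeta\sigma\|w^*\|\sqrt\epsilon)$, where $w^*$ is the optimal solution. Their ambiguity set has no support constraint. This makes the DRO objective equal to the ordinary risk plus a norm penalty that does not depend on the data, so contamination and shift can be handled separately.

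We study the same problem with a support constraint. Let $\Xi\subset\mathbb R^d$ be a compact convex set and $\mathcal Y$ a finite label set. Let $W_1$ be the Wasserstein distance in which moving $x$ to $x'$ costs $\|x-x'\|_2$ and labels cannot change. Given a closed convex set $\mathcal W$ of vectors of norm at most $W$, the problem is

$$\min_{w\in\mathcal W}F_{\mathbb P_0}(w),\qquad F_{\mathbb P}(w):=\max_{\mathbb Q\text{ on }\Xi\times\mathcal Y:\ W_1(\mathbb P,\mathbb Q)\le\rho}\ \mathbb E_{\mathbb Q}[\ell_y(w\cdot x)].\tag{1}$$

The *error* of $\hat w$ is $F_{\mathbb P_0}(\hat w)-\min_{\mathcal W}F_{\mathbb P_0}$. The constraint only weakens the test-time adversary, so one might expect it to be harmless. We ask:

> *Can problem (1) be solved to dimension-free error from $\epsilon$-corrupted data?*

Under moment assumptions, the answer is no.

**Theorem 1.2 (Lower Bound, Informal; see Theorem 3.2 and Proposition 3.3).** *Let $\Xi=[-1,1]^d$, let the loss be the hinge loss, and let $\sqrt\epsilon\le\rho\le1/4$. For centered covariates with covariance at most $I$, the optimal error is $\Theta(W\min\{\rho,\epsilon\sqrt d\})$ for small $W$. For $\rho=W=1/4$ and $d\gtrsim\epsilon^{-2}$, it is at least an absolute constant. The lower bound holds even for subgaussian covariates whose moments up to any fixed order are known exactly.*

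Our main result is that the answer becomes yes, for all convex supports, when the covariates satisfy a Poincaré inequality. Examples include Gaussians and strongly log-concave distributions after projection onto $\Xi$, and the uniform distribution on the cube. Below, $D\ge\sigma+\rho$ bounds the norms of the points of $\Xi$.

**Theorem 1.3 (Main Theorem, Informal; see Theorems 4.1 and 4.5).** *Suppose the covariates are $\sigma$-Poincaré with mean of norm at most $\sigma$, each label has probability $\Omega(1)$, and $\rho=O(\sigma)$. From $\epsilon$-corrupted data, problem (1) can be solved*

1. *to error $O(\zeta W\sigma\,k\,\epsilon^{1-2/k})$, for any integer $k\ge3$, with $(2dD/\sigma)^{O(k)}\mathrm{poly}(1/\epsilon)$ samples and time;*
2. *to error $O(\zeta W\sigma\sqrt{\epsilon\log(1/\epsilon)})$, with $\tilde O(d/\epsilon^2)$ samples and polynomial time.*

For $k=\lceil\log(1/\epsilon)\rceil$, the first bound is $O(\zeta W\sigma\,\epsilon\log(1/\epsilon))$, which Lemma 4.3 shows to be optimal.

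### 1.1 Technical Overview

#### 1.1.1 How the Shift Amplifies Contamination

On $\mathbb R^d$, every point can be moved in the direction that increases the loss. On a cube, a point with many saturated coordinates can only move at an angle to that direction, and so it wastes a constant share of the transportation budget. An interior point wastes nothing and can travel a distance of order $\sqrt d$. An $\epsilon$-fraction of interior points can therefore absorb the whole budget when $\epsilon\sqrt d\gtrsim\rho$, which changes the effective radius by a constant factor. These points have no extreme values, and they can match any fixed number of moments of the clean data.

#### 1.1.2 Solving the Problem under a Poincaré Inequality

The usual approach estimates subgradients by robust mean estimation. Here a worst-case shift may move far less than an $\epsilon$-fraction of the mass over a very long distance. The subgradient then depends on a set of samples that a robust estimator would discard.

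Our algorithm rests on two observations. First, at a given $w$, it suffices to move each point $x$ along the curve $t\mapsto\mathrm{Proj}_\Xi(x+tw/\|w\|)$. For fixed $t$, the destination and the length of this move are 1-Lipschitz functions of $x$, however long the move is. They are therefore concentrated, and we can reweight the corrupted sample to certify their concentration.

Second, once this is done, points with the same label are nearly interchangeable. If a transportation plan spends its budget on outliers, we give their values of $t$ to random clean points. The large common parts of the cost and of the loss cancel, and only fluctuations on a set of mass $O(\epsilon)$ remain. Thus a worst-case plan for the reweighted sample yields an approximate subgradient of the clean objective, even if the plan moves only outliers.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Proj}$ for projection onto $\Xi$, and $C$ for sufficiently large absolute constants. For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. We disregard bit complexity.

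**Assumption 2.1.** Each $\ell_y$ is convex and $\zeta$-Lipschitz. Its values and subgradients, and the projections onto $\Xi$ and $\mathcal W$, are efficiently computable.

Except in the lower bounds and the theorem statements, we normalize $\zeta=W=\sigma=1$ and $\ell_y(0)=0$. To do so, divide $w$ by $W$, divide $x,\rho,D$ by $\sigma$, and replace $\ell_y(s)$ by $(\ell_y(W\sigma s)-\ell_y(0))/(\zeta W\sigma)$. This divides all errors by $\zeta W\sigma$. We set $\bar\rho=1+\rho$.

### 2.1 Optimization

Define $f_{w,\lambda}(x,y)=\max_{x'\in\Xi}\{\ell_y(w\cdot x')-\lambda\|x'-x\|\}$. On $\Xi$, this equals $\ell_y(w\cdot x)$ when $\lambda\ge1$.

**Fact 2.2 (Duality [BM19, GK23]).** *For $\|w\|\le1$, we have $F_{\mathbb P}(w)=\min_{\lambda\in[0,1]}\{\lambda\rho+\mathbb E_{\mathbb P}f_{w,\lambda}\}$.*

On $\Xi$, the function $f_{w,\lambda}$ is bounded by $D$ in absolute value and is $O(D)$-Lipschitz in $(w,\lambda)$. Consequently,

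$$|F_{\mathbb P}(w)-F_{\mathbb P'}(w)|\le2D\cdot\mathrm{TV}(\mathbb P,\mathbb P').\tag{2}$$

Let $\widehat{\mathbb P}$ be the empirical distribution of the $N$ clean samples. Hoeffding's inequality on a net of pairs $(w,\lambda)$ shows that, with probability at least $1-\tau$,

$$\sup_{\|w\|\le1}|F_{\widehat{\mathbb P}}(w)-F_{\mathbb P_0}(w)|\le\epsilon\quad\text{if }N\ge C(D/\epsilon)^2\big(d\log(2D/\epsilon)+\log(2/\tau)\big).\tag{3}$$

We call $g$ an *$\eta$-subgradient* of a convex function $F$ at $w$ if $F(w')\ge F(w)+g\cdot(w'-w)-\eta$ for all feasible $w'$.

**Fact 2.3 (Inexact subgradient method).** *On a closed convex set of diameter at most $D_0$, run $T$ projected steps of size $D_0/(G\sqrt T)$ using $\eta$-subgradients of norm at most $G$. The average iterate has suboptimality at most $\eta+D_0G/\sqrt T$.*

### 2.2 Robust Mean Estimation

Let $(\tilde x_i,\tilde y_i)$ be the corrupted samples. Any sample outside $\Xi\times\mathcal Y$ is first replaced by an arbitrary point inside it. Let $\mathcal S_\epsilon$ be the set of probability vectors $p$ with all $p_i\le1/((1-\epsilon)N)$, and let $\mathbb P_p$ put mass $p_i$ on $(\tilde x_i,\tilde y_i)$. On each uncorrupted index, $\mathbb P_p$ and $\widehat{\mathbb P}$ share mass at least $(1-\epsilon)p_i$. Summing gives

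$$\mathrm{TV}(\mathbb P_p,\widehat{\mathbb P})\le2\epsilon\qquad(p\in\mathcal S_\epsilon).\tag{4}$$

**Fact 2.4 ([DKP20, Theorem A.3]).** *Let $\epsilon$ be below an absolute constant, and let $S$ be a finite set with covariance at most $s^2I$. Given an $\epsilon$-corrupted version of $S$, the deterministic polynomial-time algorithm* RobustMeanEstimation *returns a point within $O(s\sqrt\epsilon)$ of the mean of $S$.*

The next lemma is a standard estimate for the unshifted risk.

**Lemma 2.5.** *Suppose $\|\mathbb Exx^\top\|_{\rm op}=O(1)$, $\mathbb E\max_{i\le N}\|x_i\|^2=O(d+\log^2N)$, and $N\ge Cd\log(2d)/\epsilon$. Let $p\in\mathcal S_\epsilon$ minimize $\|\mathbb E_{\mathbb P_p}xx^\top\|_{\rm op}$. With probability at least $0.95$,*

$$\sup_{\|w\|\le1}\big|\mathbb E_{\mathbb P_p}\ell_y(w\cdot x)-\mathbb E_{\mathbb P_0}\ell_y(w\cdot x)\big|=O(\sqrt\epsilon).$$

*Proof.* By Rudelson's inequality [Rud99], the second moment matrix of $\widehat{\mathbb P}$ has expected norm $O(1)$. By symmetrization and contraction, the largest deviation between the risks under $\widehat{\mathbb P}$ and $\mathbb P_0$ has expectation $O(\sqrt{d/N})$. By Markov's inequality, both bounds hold with probability $0.95$, with larger constants.

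Uniform weights on the uncorrupted samples lie in $\mathcal S_\epsilon$, so $\mathbb P_p$ also has second moment $O(1)$. Since $|\ell_y(w\cdot x)|\le|w\cdot x|$, inequality (4) and Cauchy–Schwarz bound the difference between the risks under $\mathbb P_p$ and $\widehat{\mathbb P}$ by $O(\sqrt\epsilon)$. ∎

### 2.3 Poincaré Distributions

A random vector $x$ is *$\sigma$-Poincaré* if $\mathrm{Var}\,h(x)\le\sigma^2\,\mathbb E\|\nabla h(x)\|^2$ for every continuously differentiable $h$. Its image under an $s$-Lipschitz map is $s\sigma$-Poincaré, by the chain rule and mollification of the map.

**Fact 2.6 ([BGL14, Section 4.4]).** *If $x$ is 1-Poincaré and $h$ is 1-Lipschitz, then $\Pr[|h(x)-\mathbb Eh(x)|\ge s]\le6e^{-s}$.*

The following is due to Kothari and Steinhardt [KS17]. We need an explicit constant, so Appendix A gives a version of their proof.

**Fact 2.7.** *If $z$ is bounded and $s$-Poincaré, then $\mathbb E\langle a,z-\mathbb Ez\rangle^{2k}\preceq(3ks)^{2k}\|a\|^{2k}$ as polynomials in $a$.*

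## 3 Support-Constrained DRO: Modeling Principles and Problem Formulation

We first show that moment assumptions do not suffice and compare with related models. We then reformulate (1) and construct an inexact subgradient oracle for it.

### 3.1 Modeling Principles

In this subsection, $\mathcal Y=\{\pm1\}$, $\ell_y(s)=(1-ys)_+$, and $\mathcal W$ is the ball of radius $W$. The algorithm may output any vector in $\mathbb R^d$. Both of our lower bounds use the following two-point argument.

**Lemma 3.1.** *Let $u$ be a unit vector and let $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\epsilon/4$. Suppose that the ambiguity set of $\mathbb P_\pm$ contains a distribution with $\mathbb E[yx]=\pm\eta u$, and that $F_{\mathbb P_+}(Wu)\le1-\eta W/2$. Then, for every sample size, every algorithm given $\epsilon$-corrupted samples has error at least $\eta W/4$ with probability at least $3/8$ on one of $\mathbb P_+,\mathbb P_-$.*

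*Proof.* Since $(1-s)_+\ge1-s$, we have $F_{\mathbb P_\pm}(w)\ge1\mp\eta\,u\cdot w$ for all $w$. Also $F_{\mathbb P_-}(0)=1$. Hence the two errors of any $w$ sum to at least $\eta W/2$.

Couple samples from the two distributions so that each pair differs with probability at most $\epsilon/4$. By Markov's inequality, with probability at least $3/4$ at most $\epsilon N$ pairs differ. In that case the adversary can turn the $\mathbb P_+$ sample into the $\mathbb P_-$ sample. The two failure probabilities therefore sum to at least $3/4$. ∎

**Theorem 3.2 (Lower Bound on the Cube).** *For each $n\ge1$ there is $r_n\in(0,1]$, with $r_1=1$, such that the following holds. Let $\Xi=[-1,1]^d$, $0<\epsilon<1/2$, $0<\rho\le1/4$, and $d\ge C\log(1/\rho)$. Set*

$$\eta=\tfrac1{40}\min\{\rho,\ r_n\epsilon\sqrt d/4\},\qquad\text{and let }W\le(2\log(4/\eta))^{-1/2}.$$

*There are two distributions with balanced labels such that every algorithm has error at least $\eta W/4$, with probability at least $3/8$, on one of them. Their covariates are centered, satisfy $\mathbb Ee^{v\cdot x}\le e^{\|v\|^2/2}$, and have the same moments up to order $2n-1$.*

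*Proof.* **The first distribution.** Let $\mathsf G$ be the law of a standard Gaussian clipped to $[-1,1]$. It has mass greater than $0.158$ at $-1$ and variance $s^2>1/2$. Draw $x\sim\mathsf G^{\otimes d}$. Since $\mathbb Ex_1^4\le s^2\le3s^4$, every unit vector $v$ satisfies $\mathbb E(v\cdot x)^4\le3s^4$. Hölder's inequality then gives $\mathbb E|v\cdot x|\ge s/\sqrt3>0.4$.

Let $u=\mathbf 1/\sqrt d$ and $m=\mathbb E|u\cdot x|$. For $b\in[0,1]$, draw the label with $\mathbb E[y\mid x]=b\,\mathrm{sign}(u\cdot x)$, and put $z=yx$. The law of $z$ is invariant under permutations of the coordinates, is at most $2\mathsf G^{\otimes d}$, and has mean $bmu$. Moving $x$ inside the cube is equivalent to moving $z$ inside the cube. Define

$$\Gamma_b=\max\{\mathbb E[u\cdot(z-z')]:\ z'\in\Xi,\ \mathbb E\|z-z'\|\le\rho\}.$$

If at least $d/8$ coordinates of $z$ equal $-1$, these coordinates cannot decrease, and so $u\cdot(z-z')\le\sqrt{7/8}\,\|z-z'\|$. By Hoeffding's inequality, the remaining $z$ have probability at most $2e^{-d/500}$. Therefore

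$$\Gamma_b\le\sqrt{7/8}\,\rho+4\sqrt d\,e^{-d/500}\le0.95\rho.\tag{5}$$

By (2), applied to the loss $-ys$, the function $b\mapsto\Gamma_b$ is continuous. Since $0<\Gamma_b+\eta\le1/4$, some $b\le5/8$ satisfies $bm=\Gamma_b+\eta$. Let $\mathbb P_+$ be the resulting distribution, and write $\Gamma=\Gamma_b$. Averaging an optimal coupling over coordinate permutations gives a feasible shift with $\mathbb Ez'=\eta u$.

Every feasible shift has $\mathbb E(u\cdot(z-z'))_+\le\Gamma$, because moves with $u\cdot(z-z')<0$ can be cancelled. Using $\Pr[u\cdot z>t]\le2e^{-t^2/2}$, we obtain

$$F_{\mathbb P_+}(Wu)\le1-Wbm+\mathbb E(Wu\cdot z-1)_++W\Gamma\le1-\eta W+2W^2e^{-1/(2W^2)}\le1-\frac{\eta W}2.$$

**The second distribution.** Let $\mathsf G_n$ be the $n$-point Gauss quadrature measure of $\mathsf G$. It is symmetric, matches the first $2n-1$ moments of $\mathsf G$, and has all its atoms in the open interval $(-1,1)$. Let $r_n$ be the distance from these atoms to $\{\pm1\}$. For $n=1$, the only atom is $0$. Define

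$$\mathbb P_-=(1-\epsilon/4)\,\mathbb P_++(\epsilon/4)\,\mathsf G_n^{\otimes d}\otimes\mathrm{Unif}\{\pm1\}.$$

The claims about labels and moments are immediate. The subgaussian bound follows from Hoeffding's lemma.

Let $\delta=40\eta$. On the second component, move $z$ to $z-(4\delta/\epsilon)u$. Each coordinate changes by at most $r_n$, so the point stays in the cube, and the total cost is $\delta$. On the first component, apply the symmetrized optimal shift with probability $1-\delta/\rho$. The combined cost is at most $\rho$. The new mean of $z$ is $u$ times

$$(1-\epsilon/4)(\eta+\delta\Gamma/\rho)-\delta\le\eta-0.05\delta=-\eta,$$

where we used (5). Mixing this distribution with $\mathbb P_-$ makes the mean exactly $-\eta u$. Lemma 3.1 completes the proof. ∎

For $n=1$, $\rho=W=1/4$, and $d\ge\max\{C,\epsilon^{-2}\}$, the error is at least $1/2560$. The same bound holds if we minimize over all of $\mathbb R^d$, and the minimizers then have bounded norm. Indeed, each label has conditional probability at least $3/16$, so $F_{\mathbb P_\pm}(w)=\Omega(\|w\|)$, while $F_{\mathbb P_\pm}(0)=1$. Thus no guarantee of the form $O(\|w^*\|\sqrt\epsilon)$ is possible on the cube.

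The lower bound is matched by the better of ignoring the outliers and ignoring the shift.

**Proposition 3.3.** *Let $\Xi=[-1,1]^d$ and $\|\mathbb Exx^\top\|_{\rm op}\le1$. With $\mathrm{poly}(d/\epsilon)$ corrupted samples, error $O(W\min\{\rho+\sqrt\epsilon,\ \epsilon\sqrt d\})$ is achievable with probability $0.9$.*

*Proof.* By (2) and (3) with $D=\sqrt d$, solving (1) for the corrupted empirical distribution gives error $O(\epsilon\sqrt d)$. Alternatively, $0\le F_{\mathbb P_0}(w)-\mathbb E_{\mathbb P_0}\ell_y(w\cdot x)\le\rho$. Hence minimizing the weighted risk in Lemma 2.5 gives error $O(\rho+\sqrt\epsilon)$. ∎

What distinguishes $\mathbb P_-$ from $\mathbb P_+$ is a rare group of points with an atypical amount of room to move. We exclude this by assuming concentration of nonlinear functions.

**Assumption 3.4 (Distributional Assumptions on $\mathbb P_0$).** The covariate $x\in\Xi$ is $\sigma$-Poincaré and $\|\mathbb Ex\|\le\sigma$. Every label has probability at least $\pi_0$, and $\kappa:=\epsilon/\pi_0$ is below a small absolute constant. The conditional law of $y$ given $x$ is otherwise arbitrary.

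The distribution $\mathbb P_+$ satisfies this assumption, and $\mathbb P_-$ is a contaminated version of it. So even under Assumption 3.4, checking low-order moments of the covariates does not expose the harmful outliers.

### 3.2 Related Models

Nietert, Goldfeld, and Shafiee [NGS23, NGS24] allow both outliers and a Wasserstein perturbation of size $\rho$ in the training data. The model of [NGS23] also allows a general closed domain. Their benchmark is the unshifted risk, and their bounds contain an additive term of order $\rho$. That term is as large as the entire difference between (1) and the unshifted risk, so these bounds do not vanish with $\epsilon$ at a fixed radius.

General methods for outlier-robust convex optimization [DKK+19, GLZW25] have error proportional to the standard deviation of the sample gradients. In Fact 2.2, the derivative with respect to $\lambda$ is minus the length of the worst-case move. This length can be of order $D$, and the covariance of $x$ does not control it.

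**Table 1.** Error in the DRO objective, for $\zeta W=\sigma=1$, $\sqrt\epsilon\le\rho\le1/4$, and $\pi_0=\Omega(1)$.

| Support | Covariates | Error | Reference |
|---|---|---|---|
| $\mathbb R^d$ | bounded covariance | $O(\sqrt\epsilon)$ | [LDD25] |
| $[-1,1]^d$ | bounded covariance, or subgaussian | $\Theta(\min\{\rho,\epsilon\sqrt d\})$ | Theorem 3.2, Proposition 3.3 |
| worst case over compact convex sets | Poincaré | $\Theta(\epsilon\log(1/\epsilon))$ | Theorem 4.1, Lemma 4.3 |

### 3.3 Approximate DRO Reformulation

Fix $w\in\mathcal W$ and a unit vector $u$ with $w=\|w\|u$. Write $x^t=\mathrm{Proj}(x+tu)$. Let $t_j=\epsilon\bar\rho(1+\epsilon)^j$, let $J$ be the first index with $t_J\ge2D/\epsilon$, and set

$$\mathcal T=\{0,\pm t_0,\dots,\pm t_J\}.$$

Then $|\mathcal T|=O(\epsilon^{-1}\log(D/\epsilon))$ and $t_J\le4D/\epsilon$.

**Lemma 3.5 (Moves along the projection curve suffice).** *Let $x,x'\in\Xi$, $y\in\mathcal Y$, and $r=\|x'-x\|$. Some $t\in\mathcal T$ satisfies*

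$$\ell_y(w\cdot x^t)\ge\ell_y(w\cdot x')-\epsilon r,\qquad\|x^t-x\|\le(1+\epsilon)r+\epsilon\bar\rho,\qquad|t|\le2r/\epsilon+\epsilon\bar\rho.$$

*Proof.* We use the known fact that $\|x^t-x\|/t$ is nonincreasing for $t>0$ [GB84]. To verify it, let $0<t'<t$, $a=x^t-x$, and $b=x^{t'}-x$. The optimality conditions of the two projections give $\langle a/t-b/t',a-b\rangle\le0$. By Cauchy–Schwarz,

$$(\|a\|/t-\|b\|/t')(\|a\|-\|b\|)\le0.$$

This gives $\|a\|/t\le\|b\|/t'$ if $\|a\|>\|b\|$, and that inequality is trivial otherwise.

If $\ell_y(w\cdot x')\le\ell_y(w\cdot x)$, take $t=0$. Otherwise, assume by symmetry that $u\cdot(x'-x)>0$. By convexity, $\ell_y$ is nondecreasing to the right of $w\cdot x'$. Let $t$ be the smallest positive element of $\mathcal T$ such that $\|x^t-x\|\ge r$ or $t\ge r/\epsilon$. It exists because $r\le2D$.

The point $x^t$ minimizes $\|z-x\|^2-2t\,u\cdot z$ over $z\in\Xi$. Hence

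$$u\cdot(x'-x^t)\le\frac{r^2-\|x^t-x\|^2}{2t}\le\frac{\epsilon r}2,$$

which proves the first claim. If $t=t_0$, the other claims follow from $\|x^t-x\|\le t_0=\epsilon\bar\rho$. If $t>t_0$, then $t'=t/(1+\epsilon)$ satisfies $\|x^{t'}-x\|<r$ and $t'<r/\epsilon$. Thus $\|x^t-x\|\le(1+\epsilon)r$ and $t\le2r/\epsilon$. ∎

**Definition 3.6 (Plans).** A *plan* $\nu$ on a finitely supported $\mathbb P$ is a joint law of $(x,y)\sim\mathbb P$ and $t\in\mathcal T$. Its *cost* is $\mathbb E_\nu\|x^t-x\|$, and its *value* at $w'$ is $V_\nu(w')=\mathbb E_\nu\ell_y(w'\cdot x^t)$. It is *admissible* if its cost is at most $\rho$ and $\mathbb E_\nu|t|\le R:=3\bar\rho/\epsilon$.

The constraint on $\mathbb E|t|$ will keep the error independent of $D$. Every admissible plan satisfies $V_\nu(w')\le F_{\mathbb P}(w')$ for all $w'$.

A plan of cost $\rho+\eta$ can be *trimmed* by independently resetting $t$ to $0$ with probability $\eta/(\rho+\eta)$. Trimming reduces the cost to $\rho$, does not increase $\mathbb E|t|$, and lowers the value at any $\|w'\|\le1$ by at most $\eta$.

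Applying Lemma 3.5 to a worst-case shift gives a plan with cost at most $\rho+2\epsilon\bar\rho$, with $\mathbb E|t|\le R$, and with value at least $F_{\mathbb P}(w)-\epsilon\rho$ at $w$. After trimming,

$$\max_{\nu\text{ admissible on }\mathbb P}V_\nu(w)\ge F_{\mathbb P}(w)-3\epsilon\bar\rho.\tag{6}$$

The left-hand side is a linear program.

### 3.4 Inexact Subgradient Oracle

For $v\in\mathbb R^d$, record the destination and the length of a move:

$$\Psi_v(x)=\big(\mathrm{Proj}(x+v),\ \|\mathrm{Proj}(x+v)-x\|\big)\in\mathbb R^{d+1}.$$

Both $\mathrm{Proj}$ and $\mathrm{Id}-\mathrm{Proj}$ are nonexpansive, so $\Psi_v$ is $\sqrt2$-Lipschitz for every $v$. Fix an integer $k\ge3$ and set

$$K=Ck,\qquad\Delta=k\kappa^{1-2/k}+\rho\kappa.$$

The next lemma is the central step of the analysis.

**Lemma 3.7 (Plans can be transferred).** *Let $\mathbb P,\mathbb P'$ be finitely supported on $\Xi\times\mathcal Y$ with $\mathrm{TV}(\mathbb P,\mathbb P')\le2\epsilon$, and let each give every label mass at least $\pi_0/2$. Suppose there are centers $(c_t)_{t\in\mathcal T}$, with $\|c_0\|\le K$, such that under both distributions*

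$$\mathbb E\langle a,\Psi_{tu}(x)-c_t\rangle^{2k}\le K^{2k}\|a\|^{2k}\qquad(t\in\mathcal T,\ a\in\mathbb R^{d+1}).\tag{7}$$

*Then for every admissible plan $\nu$ on $\mathbb P$ and every $\|w'\|\le1$, some admissible plan $\nu'$ on $\mathbb P'$ has $V_{\nu'}(w')\ge V_\nu(w')-O(\Delta)$.*

*Proof.* We extend cost and value linearly to measures of any mass.

**Construction.** Let $\nu_{\rm in}$ have $(x,y)$-marginal $\min\{\mathbb P,\mathbb P'\}$ and the same conditional law of $t$ as $\nu$. Then $\nu_{\rm out}=\nu-\nu_{\rm in}$ has mass at most $2\epsilon$. Obtain $\nu_{\rm new}$ from $\nu_{\rm out}$ by keeping $(y,t)$ and redrawing $x$ from $\mathbb P'(\cdot\mid y)$.

The $(x,y)$-marginal of $\nu_{\rm new}$ is at most $2\epsilon\cdot(2/\pi_0)\mathbb P'=4\kappa\mathbb P'$. So the $(x,y)$-marginal of $(1-4\kappa)(\nu_{\rm in}+\nu_{\rm new})$ is at most $\mathbb P'$. Let $\nu_{\rm rest}$ assign $t=0$ to the remaining part of $\mathbb P'$, which has mass $4\kappa$. Then

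$$\nu''=(1-4\kappa)(\nu_{\rm in}+\nu_{\rm new})+\nu_{\rm rest}$$

is a plan on $\mathbb P'$ with $\mathbb E|t|\le R$.

**Cancellation.** Let $q_t$ be the mass that $\nu_{\rm out}$, and hence $\nu_{\rm new}$, assigns to $t$. Put $S=\sum_tq_t^{1-1/(2k)}$. The $(x,y)$-marginals of these two measures are at most $\mathbb P$ and $\mathbb P'$, respectively. Applying Hölder's inequality and (7) for each $t$ gives

$$\int|\langle a,\Psi_{tu}(x)-c_t\rangle|\,d\nu_\bullet\le KS\qquad(\|a\|\le1,\ \bullet\in\{{\rm out},{\rm new}\}).$$

Take $a=(w',0)$. Since $\ell_y$ is 1-Lipschitz, the value of $\nu_\bullet$ is within $KS$ of $\int\ell_y(\langle a,c_t\rangle)\,d\nu_\bullet$. This integral is the same for both measures, because they have the same $(y,t)$-marginal. So their values differ by at most $2KS$. Taking $a=(0,\dots,0,1)$ shows in the same way that their costs differ by at most $2KS$.

Since $\Psi_0(x)=(x,0)$, condition (7) at $t=0$ gives $(\mathbb E|w'\cdot x|^{2k})^{1/(2k)}\le2K$ under both distributions. Hence

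$$|V_\nu(w')|\le2K+\rho,\qquad|V_{\nu_{\rm rest}}(w')|\le2K(4\kappa)^{1-1/(2k)}.$$

Thus $\nu''$ has cost at most $\rho+2KS$ and value at least $V_\nu(w')-2KS-O(\Delta)$. Trimming it gives an admissible plan $\nu'$ and loses at most a further $2KS$.

**Bounding $S$.** Let $\omega_t=1/\epsilon+|t|/R$, so that $\sum_t\omega_tq_t\le3$. Only $O(\epsilon^{-1}\log(1/\epsilon))$ grid points have $|t|\le R/\epsilon$, and the others grow geometrically with ratio $1+\epsilon$. Therefore $\sum_t\omega_t^{-1}=O(\log(1/\epsilon))$. By Hölder's inequality and $\omega_t^{-1}\le\epsilon$,

$$S\le\Big(\sum_t\omega_tq_t\Big)^{1-\frac1{2k}}\Big(\sum_t\omega_t^{-(2k-1)}\Big)^{\frac1{2k}}\le3\big(\epsilon^{2k-2}\,O(\log(1/\epsilon))\big)^{\frac1{2k}}=O(\epsilon^{1-2/k}).$$

Hence $KS=O(\Delta)$. ∎

The iterates of our algorithm depend on the data, so we need moment bounds for all $v$ at once. Let $\mu_v=\mathbb E_{\mathbb P_0}\Psi_v(x)$.

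**Lemma 3.8.** *Under Assumption 3.4, for some $N=(2dD)^{O(k)}\mathrm{poly}(1/\epsilon)\log(2/\tau)$, the following hold with probability at least $1-\tau$:*

1. *$\mathbb E_{\widehat{\mathbb P}}\langle a,\Psi_v(x)-\mu_v\rangle^{2k}\preceq(6k)^{2k}\|a\|^{2k}$ for all $\|v\|\le4D/\epsilon$;*
2. *every label has mass at least $3\pi_0/4$ under $\widehat{\mathbb P}$;*
3. *$|F_{\widehat{\mathbb P}}-F_{\mathbb P_0}|\le\epsilon$ on $\mathcal W$.*

*Proof.* Item 2 is a Chernoff bound, and item 3 is (3). For item 1, Fact 2.7 gives the bound $(3\sqrt2k)^{2k}\|a\|^{2k}$ under $\mathbb P_0$. Let $Z_v=(\Psi_v(x)-\mu_v)^{\otimes k}$. Each entry of $Z_vZ_v^\top$ is bounded by $(2D)^{2k}$ and is $4k(2D)^{2k-1}$-Lipschitz in $v$.

Apply Hoeffding's inequality with a union bound over the entries and over a net of vectors $v$. This shows that, for all $v$ in the ball, every entry of $\mathbb E_{\widehat{\mathbb P}}Z_vZ_v^\top-\mathbb E_{\mathbb P_0}Z_vZ_v^\top$ is at most $(d+1)^{-k}$ in absolute value. The matrix then has operator norm at most 1, so its quadratic form in $a^{\otimes k}$ is $\preceq\|a\|^{2k}$. Finally, $(3\sqrt2k)^{2k}+1\le(6k)^{2k}$. ∎

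On input $w=\|w\|u$, the oracle performs four steps.

1. For each $t\in\mathcal T$, compute $c_t=\mathsf{RobustMeanEstimation}(\{\Psi_{tu}(\tilde x_i)\}_{i=1}^N,\epsilon)$.
2. By semidefinite programming, find $p\in\mathcal S_\epsilon$ such that $\sum_ip_i\langle a,\Psi_{tu}(\tilde x_i)-c_t\rangle^{2k}\preceq K^{2k}\|a\|^{2k}$ for every $t\in\mathcal T$.
3. By linear programming, find an admissible plan $\nu$ on $\mathbb P_p$ that maximizes $V_\nu(w)$.
4. Return $g=\mathbb E_\nu[\ell_y'(w\cdot x^t)\,x^t]$, where $\ell_y'$ denotes any subgradient.

**Proposition 3.9.** *On the event of Lemma 3.8, for every $w\in\mathcal W$, the oracle returns an $O(\Delta)$-subgradient of $F_{\widehat{\mathbb P}}$ at $w$ of norm at most $2K+\rho$.*

*Proof.* By item 1 of Lemma 3.8, the clean points $\Psi_{tu}(x_i)$ have covariance at most $(6k)^2I$, and their mean is within $6k$ of $\mu_{tu}$. Fact 2.4 gives $\|c_t-\mu_{tu}\|=O(k)$. In particular, $\|c_0\|\le K$ when $C$ is large.

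The standard relations $(\alpha+\beta)^{2k}\preceq2^{2k-1}(\alpha^{2k}+\beta^{2k})$ and $\langle a,b\rangle^{2k}\preceq\|b\|^{2k}\|a\|^{2k}$ now give

$$\mathbb E_{\widehat{\mathbb P}}\langle a,\Psi_{tu}(x)-c_t\rangle^{2k}\preceq\tfrac12K^{2k}\|a\|^{2k}.$$

Hence uniform weights on the uncorrupted samples are feasible in Step 2.

By (4), every label has mass at least $3\pi_0/4-2\epsilon\ge\pi_0/2$ under $\mathbb P_p$. So Lemma 3.7 applies to $\widehat{\mathbb P}$ and $\mathbb P_p$, in either order. Transferring the plan in (6) from $\widehat{\mathbb P}$ to $\mathbb P_p$ gives $V_\nu(w)\ge F_{\widehat{\mathbb P}}(w)-O(\Delta)$. Transferring $\nu$ to $\widehat{\mathbb P}$ gives $F_{\widehat{\mathbb P}}(w')\ge V_\nu(w')-O(\Delta)$ for each $w'\in\mathcal W$. Since $g$ is a subgradient of the convex function $V_\nu$ at $w$,

$$F_{\widehat{\mathbb P}}(w')\ge V_\nu(w)+g\cdot(w'-w)-O(\Delta)\ge F_{\widehat{\mathbb P}}(w)+g\cdot(w'-w)-O(\Delta).$$

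Finally, $|a\cdot g|\le\mathbb E_{\mathbb P_p}|a\cdot x|+\rho\le2K+\rho$ for every unit vector $a$. ∎

## 4 Algorithm and Analysis

We now combine the oracle with the subgradient method. The weights are recomputed at each iteration, because a sample's room to move depends on the direction of the iterate.

> **Algorithm 1: Subgradient method with reweighting along projection curves**
>
> **Input:** corrupted samples, $\epsilon$, $\rho$, $k$.
>
> **Initialization:** any $w_1\in\mathcal W$, $T=\lceil\epsilon^{-2}\rceil$, $\gamma=2/((2K+\rho)\sqrt T)$.
>
> **For** $j=1,\dots,T$: obtain $g_j$ from the oracle of Section 3.4 at $w_j$, and let $w_{j+1}$ be the projection of $w_j-\gamma g_j$ onto $\mathcal W$.
>
> **Output:** $\hat w=\frac1T\sum_{j=1}^Tw_j$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 3.4 hold, and let $k\ge3$. There is a sample size $N=(2dD/\sigma)^{O(k)}\mathrm{poly}(1/\epsilon)\log(2/\tau)$ such that Algorithm 1, given $N$ $\epsilon$-corrupted samples, runs in time $\mathrm{poly}(N)$ and, with probability at least $1-\tau$, satisfies*

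$$F_{\mathbb P_0}(\hat w)\le\min_{w\in\mathcal W}F_{\mathbb P_0}(w)+O\big(\zeta W(k\sigma\kappa^{1-2/k}+\rho\kappa)\big),\qquad\kappa=\epsilon/\pi_0.$$

*For $k=\lceil\log(1/\kappa)\rceil$, the error is $O(\zeta W\kappa(\sigma\log(1/\kappa)+\rho))$.*

*Proof.* Condition on the event of Lemma 3.8. By Proposition 3.9 and Fact 2.3, the suboptimality of $\hat w$ for $F_{\widehat{\mathbb P}}$ is at most $O(\Delta)+2\epsilon(2K+\rho)=O(\Delta)$. Passing to $F_{\mathbb P_0}$ adds at most $2\epsilon$. Undoing the normalization gives the stated bound. The last claim follows from $\kappa^{-2/k}\le e^2$.

Each iteration makes $|\mathcal T|$ calls to RobustMeanEstimation. It also solves one semidefinite program and one linear program, each of size $\mathrm{poly}(N,|\mathcal T|,(d+1)^k)$. ∎

**Remark 4.2.** The theorem covers the hinge and logistic losses. An intercept can be included by fixing one coordinate in $\Xi$. The theorem also covers Lipschitz regression losses $\phi(w\cdot x-y)$ when $(x,y)$ is jointly Poincaré and is transported with Euclidean cost. For this, treat the response as one more covariate, use a single label, and let $\mathcal W$ consist of vectors $(w,-1)$.

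We next show that the rate $\epsilon\log(1/\epsilon)$ cannot be improved.

**Lemma 4.3 (Lower Bound under the Poincaré Inequality).** *Let $0<\epsilon<1/2$, $\rho\le1/2$, $M=\log(4/\epsilon)$, $\Xi=[-M,M]$, and $\mathcal W=[-W,W]$ with $W\le1/M$. For the hinge loss, there are two distributions with balanced labels and centered 2-Poincaré covariates such that every algorithm has error at least $W\epsilon M/16$, with probability at least $3/8$, on one of them.*

*Proof.* The density $e^{-|s|}/2$ is 2-Poincaré [BGL14, Section 4.4]. Let $x$ be a draw from it clipped to $\Xi$. Then $\Pr[|x|=M]=\epsilon/4$ and $m:=\mathbb E[|x|\mathbb I_{|x|<M}]\ge1/2$.

For $|x|<M$, let $\mathbb E[y\mid x]=(\rho/m)\,\mathrm{sign}(x)$. For $|x|=M$, let $y=\pm\mathrm{sign}(x)$ under $\mathbb P_\pm$. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)=\epsilon/4$ and $\mathbb E_{\mathbb P_\pm}[yx]=\rho\pm\eta$, where $\eta=\epsilon M/4$.

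Since $\mathbb E[yx+M]\ge\rho$, a feasible shift lowers $\mathbb E[yx]$ by exactly $\rho$. The loss is affine on $\Xi$ for $|w|\le1/M$, so $F_{\mathbb P_+}(W)\le1-\eta W$. Now apply Lemma 3.1. ∎

Both lower bounds extend to every $W$ if the hinge loss is rescaled to $(h-ys)_+$ for a suitable $h$. This loss still satisfies Assumption 2.1 with $\zeta=1$.

### 4.1 Capping the Budget: Nearly Linear Sample Size

The example in Theorem 3.2 works because a few points can absorb the whole budget. This suggests limiting the expected displacement of each point. Define

$$f^L_{w,\lambda}(x,y)=\max\big\{\mathbb E[\ell_y(w\cdot x')-\lambda\|x'-x\|]:\ x'\text{ random in }\Xi,\ \mathbb E\|x'-x\|\le L\big\}$$

and $\Phi_{\mathbb P}(w,\lambda)=\lambda\rho+\mathbb E_{\mathbb P}f^L_{w,\lambda}$. Long moves remain possible, but they must be shared among many points. The function $\Phi_{\mathbb P}$ is jointly convex on $\mathcal W\times[0,1]$. Lagrange duality for the cap gives

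$$f^L_{w,\lambda}=\min_{\theta\in[\lambda,1]}\{f_{w,\theta}+L(\theta-\lambda)\},\qquad\text{and hence}\qquad0\le f^L_{w,\lambda}-\ell_y(w\cdot x)\le L.\tag{8}$$

Let $H=2\rho/\pi_0+4\log(12/(\epsilon\pi_0))$.

**Lemma 4.4 (The cap changes the clean objective little).** *Under Assumption 3.4, for all $w\in\mathcal W$,*

$$0\le F_{\mathbb P_0}(w)-\min_{\lambda\in[0,1]}\Phi_{\mathbb P_0}(w,\lambda)\le\rho H/L+\epsilon.$$

*Proof.* The first inequality holds because $f^L\le f$. For the second, let $\lambda$ be the minimizer, and set

$$\lambda'=\min\{1,\lambda+H/L\},\qquad G=f^L_{w,\lambda}-\ell_y(w\cdot x),\qquad G'=f_{w,\lambda'}-\ell_y(w\cdot x).$$

Comparing with the multiplier $1$ gives $\mathbb EG\le\rho$. Wherever $G\le H$, the minimizer $\theta$ in (8) is at most $\lambda'$, and so $G'\le G$. It follows that $G'\le G+(G'-H)_+$ everywhere on $\Xi\times\mathcal Y$.

Fix a label $y$. By Markov's inequality, $G\le2\rho/\pi_0\le H$ with probability at least $1/2$ conditionally on $y$. Hence $G'(x,y)\le2\rho/\pi_0$ on a set of covariates of probability at least $\pi_0/2$. The function $G'(\cdot,y)$ is 2-Lipschitz on $\mathbb R^d$. Fact 2.6 first gives $\mathbb E_xG'(x,y)\le2\rho/\pi_0+2\log(12/\pi_0)$, and then

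$$\mathbb E_x(G'(x,y)-H)_+\le\int_{2\log(12/(\epsilon\pi_0))}^\infty6e^{-s/2}\,ds=\epsilon\pi_0.$$

There are at most $1/\pi_0$ labels, so $\mathbb EG'\le\mathbb EG+\epsilon$. Using the multiplier $\lambda'$ in Fact 2.2 completes the proof. ∎

**Theorem 4.5.** *Suppose Assumptions 2.1 and 3.4 hold. There is an algorithm that uses $N=O(d\epsilon^{-2}\log(dD/(\sigma\epsilon)))$ $\epsilon$-corrupted samples, runs in time $\mathrm{poly}(N,D/\sigma)$, and with probability at least $0.9$ solves (1) to error*

$$O\Big(\zeta W\sqrt{\epsilon\big(\sigma^2+\rho\sigma\log(1/\epsilon)+\rho^2/\pi_0\big)}\Big).$$

*Proof.* Set $L=\sqrt{(1+\rho H)/\epsilon}$. Then $\sqrt\epsilon$, $\rho H/L$, and $\epsilon\bar\rho$ are all at most $\epsilon L$, and it suffices to achieve error $O(\epsilon L)$. The algorithm computes the weights $p$ of Lemma 2.5 once. It then approximately minimizes $\Phi_{\mathbb P_p}$ and outputs the $w$-component.

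*Accuracy.* Write $f^L=\ell+(f^L-\ell)$. By Fact 2.6, the hypotheses of Lemma 2.5 hold. So the means of the first term under $\mathbb P_p$ and $\mathbb P_0$ differ by $O(\sqrt\epsilon)$, uniformly in $w$.

The second term lies in $[0,L]$ and is $O(D)$-Lipschitz in $(w,\lambda)$. By Hoeffding's inequality on an $(\epsilon/D)$-net, its means under $\widehat{\mathbb P}$ and $\mathbb P_0$ differ uniformly by $O(\epsilon L)$ with probability $0.95$. By (4), its means under $\mathbb P_p$ and $\widehat{\mathbb P}$ differ by at most $2\epsilon L$. Thus $\sup|\Phi_{\mathbb P_p}-\Phi_{\mathbb P_0}|=O(\epsilon L)$. By Lemma 4.4, any $O(\epsilon L)$-minimizer of $\Phi_{\mathbb P_p}$ has error $O(\epsilon L)$.

*Computation.* Given $(w,\lambda)$, restrict $x'$ in the definition of $f^L$ to $\{x^t:t\in\mathcal T\}$. This gives one linear program per sample. Applying Lemma 3.5 to the optimal random $x'$ lowers the expected loss by at most $\epsilon L$ and raises the expected length by at most $2\epsilon L$. Trimming to restore the cap loses at most a further $2\epsilon L$. So the value of the linear program is within $5\epsilon L$ of $f^L_{w,\lambda}$.

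With its solution held fixed, the objective of this program is a convex minorant of $f^L$ as a function of $(w,\lambda)$. Averaging the subgradients of these minorants, and adding the gradient of $\lambda\rho$, gives a $5\epsilon L$-subgradient of $\Phi_{\mathbb P_p}$ of norm $O(D)$. By Fact 2.3, $O(D^2/\epsilon)$ iterations suffice. ∎

## 5 Additional Related Work

### 5.1 Support Constraints in Wasserstein DRO

Convex reformulations with a constrained support appear in [MEK18, SKM19]. The equivalence with norm regularization used in [LDD25] is proved in [SKM19] for unconstrained covariates. Selvi et al. [SBHW22] show that no such equivalence holds for logistic regression with categorical features. Chen, Fattahi, and Shafiee [CFS26] give oracle-based algorithms for optimal-transport ambiguity sets. These works concern uncontaminated samples. To our knowledge, the effect of a support constraint on the error caused by contamination has not been determined before.

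### 5.2 Robust Estimation with Higher Moments

Reweighting a sample to certify its higher moments is due to [KS17, KSS18, HL18]. In particular, [KS17] estimates the mean of a Poincaré distribution to error $\epsilon^{1-\gamma}$ in time $d^{O(1/\gamma)}$. Theorem 4.1 obtains a tradeoff of the same form for (1). The use of Hölder's inequality on small sets is the resilience argument of [SCV18], and the cap in Section 4.1 follows the bounded-influence principle of [Hub64]. The new ingredients are the features $\Psi_v$, which depend on the iterate and on the support, and the transfer of plans in Lemma 3.7.

## 6 Conclusion

With a support constraint, the test-time shift can amplify an arbitrarily small fraction of training outliers into a constant error, and tail bounds on linear projections do not prevent this. A Poincaré inequality prevents it for every compact convex support, with optimal error of order $\epsilon\log(1/\epsilon)$.

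Our results are for the Euclidean cost and a known norm bound $W$. We do not claim that the dependence on $\pi_0$ or the sample sizes are optimal. It would be interesting to characterize the supports for which bounded covariance alone suffices.

## A Proof of Fact 2.7

Assume $s=1$ and $\mathbb Ez=0$. Let $M_j(a)=\mathbb E\langle a,z\rangle^j$ and $b_j=3^jj!$. We prove $M_{2k}\preceq b_k^2\|a\|^{2k}$ by induction on $k$. The case $k=0$ is trivial, and the claim implies the fact because $k!\le k^k$.

Define polynomials $\phi_j(a,z)$ by the formal expansion

$$\frac{e^{\theta\langle a,z\rangle}}{\mathbb Ee^{\theta\langle a,z\rangle}}=\sum_{j\ge0}\phi_j(a,z)\frac{\theta^j}{j!}.$$

Then $\phi_0=1$. For $j\ge1$, we have $\mathbb E\phi_j=0$ and $\nabla_z\phi_j=j\phi_{j-1}a$. Moreover,

$$\langle a,z\rangle^k=\sum_{i=0}^kh_i,\qquad h_i=\binom kiM_i\,\phi_{k-i}.$$

The Poincaré inequality says that $h\mapsto\mathbb E\|\nabla h\|^2-\mathrm{Var}\,h$ is a positive semidefinite quadratic form on polynomials in $z$ of bounded degree. The coefficients of $\phi_j$ are polynomials in $a$, so this form evaluated at $\phi_j$ is a sum of squares in $a$. Thus $\mathbb E\phi_j^2\preceq j^2\|a\|^2\,\mathbb E\phi_{j-1}^2$. Iterating gives $\mathbb E\phi_j^2\preceq(j!)^2\|a\|^{2j}$.

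For $i<k$, Cauchy–Schwarz in its sum-of-squares form and the induction hypothesis give $M_i^2\preceq M_{2i}\preceq b_i^2\|a\|^{2i}$. Hence $\mathbb Eh_i^2\preceq\beta_i^2\|a\|^{2k}$ with $\beta_i=3^ik!$.

For $i=k$, the same bound holds with $\beta_k=b_k/2$. Indeed, $M_1=0$, and for $k\ge2$,

$$M_k^2\preceq M_{2\lceil k/2\rceil}M_{2\lfloor k/2\rfloor}\preceq\big(b_{\lceil k/2\rceil}b_{\lfloor k/2\rfloor}\big)^2\|a\|^{2k}\preceq(b_k/2)^2\|a\|^{2k}.$$

Since $\sum_{i\le k}\beta_i\le b_k$, the weighted Cauchy–Schwarz inequality yields

$$M_{2k}=\mathbb E\Big(\sum_ih_i\Big)^2\preceq\Big(\sum_i\beta_i\Big)\sum_i\frac{\mathbb Eh_i^2}{\beta_i}\preceq b_k^2\|a\|^{2k}.\qquad∎$$
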